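# The Exact Worst-Case Attribution Deviations of Deep Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case attribution deviation is the largest change in an explanation that a small, label-preserving perturbation can cause. Wang & Kong bound it by linearizing the attribution, which gives a value proportional to the perturbation size $\varepsilon$. We ask what its true value is on a ReLU network, and answer for wide random networks of any fixed depth. As $\varepsilon\to0$, the deviation is an explicit constant times $\varepsilon^{1/3}$ for saliency maps and input\*gradient, and an explicit constant times $\varepsilon^{1/2}$ for integrated gradients. Every layer contributes to the first law, whereas the second is produced by switching neurons of the first layer alone. Both laws hold under $\ell_2$ and $\ell_\infty$ constraints, and are attained by attacks that leave every logit exactly unchanged. With one hidden layer, we also show that the Jacobian of integrated gradients looks diagonal entry by entry, while a single neuron determines its spectral norm. The linearized bounds then exceed the true deviation by a factor of order $\sqrt d$ in dimension $d$.

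## 1. Introduction

Gradient-based attributions can be changed substantially by perturbations that leave the prediction intact [7, 9]. Wang & Kong [15] turned this observation into an optimization problem: maximize the change of attribution subject to a norm constraint and a label constraint. They replace ReLU by softplus, assume that the attribution is locally linear, and bound the optimum through its Jacobian.

The gradient of a ReLU network, however, changes only when neurons switch on or off. An attacker must decide which neurons to switch, and a Jacobian does not describe this choice. It is therefore unclear how the optimum depends on $\varepsilon$, or whether integrating the gradient along a path gives any protection.

We solve the problem, without linearizing the attribution, for networks with Gaussian weights and biases. The contributions are as follows:

- We find the worst-case deviation of saliency maps and input\*gradient at every fixed depth, including its leading constant. The exponent is $1/3$.
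- We do the same for integrated gradients. The exponent is $1/2$, so integration gives a polynomial gain in robustness.
- We show that freezing all logits costs the attacker nothing to leading order, and that an $\ell_\infty$ radius $\varepsilon$ is worth an $\ell_2$ radius $\varepsilon\sqrt{2d/\pi}$.
- For one hidden layer, we derive the limiting distribution of the spectral bound of [15] for integrated gradients.

Sec. 2 gives notation and related works, and Sec. 3 formulates the problem. Sec. 4 solves it, Sec. 5 compares the solution with the first-order bounds, and Sec. 6 concludes. Longer proofs are in the Appendix.

## 2. Preliminaries and related works

We consider a classifier $f:\mathbb R^d\to\mathbb R^k$ with $L$ hidden layers of width $m$:
$$o^0=x,\qquad z^l=W_lo^{l-1}+b^l,\qquad o^l=\max(z^l,0),\qquad f=z^{L+1}.$$
Let $D_l=\operatorname{diag}(\mathbf 1\{z^l>0\})$. A hidden neuron *switches* between two inputs if its entry of $D_l$ differs at them. Derivatives are computed by backpropagation. For $0\le n<l\le L+1$, put
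$$R_{l,n}=\frac{\partial z^l}{\partial o^n}=W_lD_{l-1}\cdots D_{n+1}W_{n+1},\qquad J_l=R_{l,0},\qquad q_n=\nabla_{o^n}f_y .$$
We stack $z^1,\dots,z^{L+1}$ into $z$, and $J_1,\dots,J_{L+1}$ into $J$. A subscript $S$ restricts to a set of neurons. Unmarked norms are Euclidean or spectral, and $\odot$ is the element-wise product.

### 2.1 Model attribution

For a label $y$, the saliency map (SM) is $\nabla f_y(x)$ and input\*gradient is $x\odot\nabla f_y(x)$. Integrated gradients (IG) [14] with the black baseline is
$$x\odot\int_0^1\nabla f_y(tx)\,dt .$$
These are the three methods evaluated in [15]. We write $g$ for any of them.

### 2.2 Attribution robustness

Dombrowski et al. [7] relate attribution attacks to curvature. Lundstrom et al. [12] show that IG is Lipschitz when the gradient is, and that this can fail for ReLU models. Certificates are available for attributions that are first smoothed with noise [11, 16].

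On random networks, upper bounds on the variation of the gradient are a step in proving that adversarial examples exist [4, 5, 6, 13]. Along a direction chosen independently of the weights, the gradient varies like Brownian motion [2], that is, with exponent $1/2$. The closest argument to ours is due to Allen-Zhu et al. [1]. They count switched neurons to obtain an upper bound with exponent $1/3$, up to logarithms, under perturbations of the weights. Lemma 3 below adapts their argument. We know of no earlier matching attack, leading constant, or worst-case rate for IG on these networks.

## 3. Formulation of worst-case deviations on random networks

Fix $L\ge1$, $B\ge 1$ and $\sigma,\gamma>0$. All parameters are independent centered Gaussians. The entries of $W_1$ have variance $1/d$, the other weights have variance $2/m$, and the biases have variance $\sigma^2$. We let $d\to\infty$ with $d/m\to\gamma$ and $k=o(d)$.

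The label $y$ and the input $x$ are deterministic, with $\|x\|^2=d$ and $\|x\|_\infty\le B$. When $k$ is bounded, a union bound extends our results to the predicted label.

We use two allowable regions, each with an *effective radius* $\rho$:
$$\mathcal B_2=\{\|\delta\|\le\varepsilon\sqrt d,\ \|\delta\|_\infty\le1\},\quad\rho=\varepsilon;\qquad\quad
\mathcal B_\infty=\{\|\delta\|_\infty\le\varepsilon\},\quad\rho=\varepsilon\sqrt{2/\pi}.$$
The second condition in $\mathcal B_2$ keeps pixel values bounded. Note that $\mathcal B_\infty\subseteq\mathcal B_2$ for $\varepsilon\le1$.

**Definition 1 (Worst-case deviations).** For $\mathcal B\in\{\mathcal B_2,\mathcal B_\infty\}$, let
$$T=\sup_{\delta\in\mathcal B}\|g(x+\delta)-g(x)\|.$$
Let $T^{\rm lab}$ be the same supremum under the label constraint $\arg\max f(x+\delta)=\arg\max f(x)$. Let $T^{=}$ be the supremum under the stronger constraint $f(x+\delta)=f(x)$.

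Thus $T^=\le T^{\rm lab}\le T$, and $T^{\rm lab}$ is the quantity introduced in [15].

We take $d\to\infty$ first and $\varepsilon\to0$ second, with the following conventions.

- "W.h.p." means with probability tending to one, for each fixed, sufficiently small $\varepsilon$.
- $X\simeq Y$ means that for every $\zeta>0$ there is $\varepsilon_0$ such that, for each $\varepsilon<\varepsilon_0$, w.h.p. $|X/Y-1|\le\zeta$.
- $X\lesssim Y$ means $X\le CY\log^C(1/\varepsilon)$. Constants $c,C$ do not depend on $d$, $\varepsilon$, $\delta$ or the path time $t$.
- A set or vector is *sparse* if it has $O(\varepsilon^{2/3}m)$ elements or nonzero entries.

## 4. The exact worst-case attribution deviations

### 4.1 Reduction to a few neurons

We first describe the network along the path $t\mapsto tx$. Let $Z^l$ be the centered Gaussian process on $[0,1]$ with covariance
$$K_1(t,t')=\sigma^2+tt',\qquad K_{l+1}(t,t')=\sigma^2+2\,\mathbb E[Z^l(t)_+Z^l(t')_+].$$
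In particular, $K_l(t,t)=t^2+l\sigma^2$. Put $\omega_l(t,t')=2\,\mathbb P(Z^l(t)>0,Z^l(t')>0)$. Let $Q^l$ be a centered Gaussian process, independent of $Z^l$, with covariance $2\prod_{n=l+1}^L\omega_n$. Each $Q^l(t)$ has variance $2$.

**Lemma 1.** Fix finitely many times $t_a$ and $1\le l\le L$. The empirical law over $j$ of $(z^l_j(t_ax),\sqrt m\,q_{l,j}(t_ax))_a$ converges in probability, in the 2-Wasserstein metric, to the law of $(Z^l(t_a),Q^l(t_a))_a$. The entries of $\sqrt d\,q_0(tx)$ converge to $N(0,1)$ in the same sense, and
$$\langle x\odot q_0(tx),\,x\odot q_0(t'x)\rangle\to\textstyle\prod_{l=1}^L\omega_l(t,t').$$

**Lemma 2.** Fix $t$ and a small $\kappa>0$, and let $\eta=C\sqrt{\kappa\log(1/\kappa)}$. At the input $tx$, w.h.p., all unit vectors $v,w$ of the appropriate dimensions with at most $\kappa m$ nonzero entries satisfy the following.

(a) $|\langle v,R_{l,n}w\rangle|\le\eta$ for $0\le n<l\le L+1$.

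(b) Each of $\|J^\top v\|$, $\|x\odot J^\top v\|$ and $\sqrt{\pi/(2d)}\,\|J^\top v\|_1$ is within $\eta$ of $1$.

For sparse vectors, $\eta\lesssim\varepsilon^{1/3}$. The next lemma expresses the change of gradient through the switched neurons.

**Lemma 3.** Fix $t$. Evaluate unprimed quantities at $tx$ and primed ones at $tx+\delta$. Let $v$ have blocks $v_l=(D_l'-D_l)q_l$ for $l\le L$, and $v_{L+1}=0$. W.h.p., the following hold for all $\delta,\tilde\delta\in\mathcal B_2$.

(a) Every set $S$ of hidden neurons with $\|z_S\|\le C\varepsilon\sqrt d$ is sparse. In particular, the set of switched neurons is sparse.

(b) For all sparse $S$ and $w$,
$$\|(z'-z-J\delta)_S\|\lesssim\varepsilon^{4/3}\sqrt d,\qquad \|(J_l'-J_l)^\top w\|\lesssim\varepsilon^{1/3}\|w\|.$$

(c) $\|v\|\lesssim\varepsilon^{1/3}$ and $\|\nabla f_y'-\nabla f_y-J^\top v\|\lesssim\varepsilon^{2/3}$.

(d) $\|\tilde\delta\odot\nabla f_y'\|\lesssim\varepsilon^{2/3}$.

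The attacker is left with a knapsack problem, which we solve by a Lagrange multiplier as in [8].

**Lemma 4.** For finitely many random bounded functions $\Gamma_j\ge0$, define
$$V(e)=\sup_{\|h\|^2\le em}\frac1m\sum_j\Gamma_j(h_j),\qquad
\Psi_d(\mu)=\frac1m\sum_j\sup_{h\in\mathbb R}\big(\Gamma_j(h)-\mu h^2\big).$$
Suppose that $\Psi_d(\mu)\to\Psi(\mu)$ in probability for each $\mu>0$, and that $\Psi(\mu)\sim A\mu^{-\theta}$ as $\mu\to\infty$, where $A,\theta>0$. Then, as $e\to0$,
$$V(e)\simeq\min_{\mu>0}\,(\mu e+A\mu^{-\theta}).$$

The four lemmas are proved in Appendix A.1–A.4.

### 4.2 Attacks with the label constraint

The attacker can set the preactivations of any sparse set of neurons exactly, within a Euclidean ball. Adding the $k$ output neurons to the set enforces the label constraint.

**Proposition 1.** W.h.p., for every sparse set $S$ of hidden or output neurons, the set
$$\{(z(x+\delta)-z(x))_S:\delta\in\mathcal B\}$$
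contains the centered ball of radius $(1-\varepsilon^{1/4})\rho\sqrt d$ and lies in the centered ball of radius $(1+\varepsilon^{1/4})\rho\sqrt d$.

*Proof.* Let $v$ be a unit vector supported on $S$, and let $w=J^\top v$. The support function of the convex set $J_S\mathcal B$ at $v$ is $\max_{\delta\in\mathcal B}\langle w,\delta\rangle$.

For $\mathcal B_\infty$ this equals $\varepsilon\|w\|_1$. For $\mathcal B_2$ it is at most $\varepsilon\sqrt d\|w\|$. For a lower bound, take $\delta=\varepsilon\sqrt d\,w/\|w\|$ and set to zero its entries of magnitude above $1$. There are at most $\varepsilon^2d$ of these, so $w$ has norm $\lesssim\varepsilon^{1/3}$ on them by Lemma 2(a). In both cases, Lemma 2(b) shows that the support function equals $\rho\sqrt d$ with relative error $\lesssim\varepsilon^{1/3}$. Hence $J_S\mathcal B$ lies between the two corresponding balls.

The error $E(\delta)=(z(x+\delta)-z(x)-J\delta)_S$ is continuous and has norm $\lesssim\varepsilon^{4/3}\sqrt d$ by Lemma 3(b). This gives the outer inclusion.

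Now let $\|h\|\le(1-\varepsilon^{1/4})\rho\sqrt d$. The correspondence
$$\delta\mapsto\{\delta'\in\mathcal B:J_S\delta'=h-E(\delta)\}$$
on the compact convex set $\mathcal B$ has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, and there $(z(x+\delta)-z(x))_S=h$. ∎

### 4.3 Deviations of saliency map and input\*gradient

**Theorem 1.** Let $\Sigma=\sum_{l=1}^L(1+l\sigma^2)^{-1/2}$. For SM and input\*gradient, under either norm constraint,
$$T^=\simeq T^{\rm lab}\simeq T\simeq\Big(\frac{384\,\gamma\,\Sigma^2}{\pi^2}\Big)^{1/6}\rho^{1/3}.$$

*Proof.* By Lemma 3(c,d) and Lemma 2(b), either deviation equals $\|v\|$ up to an error $\lesssim\varepsilon^{2/3}$, uniformly in $\delta$. For a hidden neuron $(l,j)$, let
$$\Gamma_{l,j}(h)=m\,q_{l,j}^2\,\big|\mathbf 1\{z^l_j+h>0\}-\mathbf 1\{z^l_j>0\}\big|.$$
Then $\|v\|^2=\frac1m\sum\Gamma_{l,j}(h_{l,j})$, where $h=z(x+\delta)-z(x)$. Put $e_\pm=(1\pm\varepsilon^{1/4})^2\rho^2d/m$.

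Only switched neurons contribute to the sum, and they form a sparse set. Proposition 1 therefore gives $\|v\|^2\le V(e_+)$.

Conversely, take any $h$ feasible for $V(e_-)$, and let $S$ be the set of neurons that it switches. Since $\|z_S\|\le\|h\|$, this set is sparse. Proposition 1 gives a $\delta\in\mathcal B$ that realizes $h_S$ and changes no logit. Any further switches only increase $\|v\|$.

It remains to compute $V$. By Lemma 1,
$$\Psi(\mu)=\sum_l\mathbb E\big(Q^l(1)^2-\mu Z^l(1)^2\big)_+ .$$
We have $\int(Q^2-\mu z^2)_+dz=\frac43|Q|^3\mu^{-1/2}$ and $\mathbb E|Q^l(1)|^3=8/\sqrt\pi$. The density of $Z^l(1)$ at zero is $(2\pi(1+l\sigma^2))^{-1/2}$. Dominated convergence gives $\Psi(\mu)\sim A\mu^{-1/2}$ with $A=16\sqrt2\,\Sigma/(3\pi)$. By Lemma 4,
$$V(e)^3\simeq27A^2e/4=384\,\Sigma^2e/\pi^2 .$$
Substituting $e_\pm\simeq\gamma\rho^2$ finishes the proof. ∎

### 4.4 Deviations of integrated gradients

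Along the path, a first-layer neuron has preactivation $b+tu$, and an attack replaces $u$ by $u+h$. Define
$$\chi_{b,u,h}(t)=\mathbf 1\{b+t(u+h)>0\}-\mathbf 1\{b+tu>0\},$$
$$\psi_\mu(b,u,Q)=\sup_{h\in\mathbb R}\Big[\Big(\int_0^1Q\,\chi_{b,u,h}\,dt\Big)^2-\mu h^2\Big],\qquad
A_{\rm IG}=\frac1{2\pi\sigma}\,\mathbb E\iint_{\mathbb R^2}\psi_1(b,u,Q^1)\,db\,du .$$

**Theorem 2.** For IG, under either norm constraint,
$$T^=\simeq T^{\rm lab}\simeq T\simeq(4\gamma A_{\rm IG})^{1/4}\rho^{1/2}.$$
Moreover, $0<A_{\rm IG}\le C_0/\sigma$ for an absolute constant $C_0$, independent of the depth.

The proof is in Appendix A.5, and the following count explains the exponents. Against SM, the attacker needs neurons near zero at $x$. Switching the cheapest fraction $p$ of the neurons costs $\varepsilon^2\approx p^3$. Against IG, the useful neurons are near zero along a constant portion of the path. In the first layer this requires both $b$ and $u$ to be small, so the cost is $\varepsilon^2\approx p^2$. In both cases the deviation is about $\sqrt p$. In deeper layers the preactivations are curved functions of $t$, and such neurons are too rare to matter.

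### 4.5 Deviations based on cosine distance

**Corollary 1.** For all three methods, with or without the label constraint, the largest angle between $g(x)$ and $g(x+\delta)$ is $\simeq T/\|g(x)\|$. The largest cosine distance is $\simeq T^2/(2\|g(x)\|^2)$. Here $\|g(x)\|^2$ tends in probability to $1$ for SM and input\*gradient, and to $\iint\prod_l\omega_l\,dt\,dt'>0$ for IG.

Thus the conversion from Euclidean to cosine distance in [15, Corollary 2] is asymptotically exact when it is given the true value of $T$. See Appendix A.6.

## 5. Comparison with the first-order bounds

Let $H$ be the Jacobian of the attribution, $\xi_{\max}=\|H\|$ and $P=H^\top H$. In our scaling, the bounds of [15] are $\xi_{\max}\varepsilon\sqrt d$ for $\ell_2$ and $\varepsilon(\sum|P_{ii'}|)^{1/2}$ for $\ell_\infty$. That paper also argues that the Jacobian of IG, computed by a Riemann sum, becomes diagonal as the softplus parameter $\beta$ grows. For the exact integral, the curvature term survives.

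**Proposition 2.** Let $L=1$, and let $H$ be the limit as $\beta\to\infty$ of the Jacobian of IG for the softplus network. As $d\to\infty$:

(a) The largest off-diagonal entry of $H$ is $O_{\mathbb P}(d^{-1}\log^2d)$, while the root mean square of its diagonal has order $d^{-1/2}$.

(b) $\mathbb P(\xi_{\max}\le s)\to\exp(-1/(3\pi\sigma s^2))$ for every $s>0$, although every diagonal entry tends to zero uniformly.

(c) $\sum|P_{ii'}|\ge(2/\pi-o_{\mathbb P}(1))\,d\,\xi_{\max}^2$.

The proof is in Appendix A.7. By (a), a heat map of $H$ looks diagonal. By (b) and (c), both first-order bounds nevertheless grow at least like $\varepsilon\sqrt d$, whereas the true deviation has order $\sqrt\varepsilon$. So the local linearity assumed in [15] fails in this limit.

## 6. Conclusion

We determined the worst-case deviations of three attribution methods on deep random ReLU networks, for both norm constraints and both dissimilarity measures. Integration improves the exponent from $1/3$ to $1/2$, and the label constraint gives no protection at leading order. The results are asymptotic and concern untrained networks and the exact IG integral. We have not run experiments, and it is open whether training preserves the exponents.

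## References

[1] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.

[2] D. Balduzzi et al. The shattered gradients problem. ICML, 2017.

[3] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. Constr. Approx., 2008.

[4] P. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. NeurIPS, 2021.

[5] S. Bubeck, Y. Cherapanamjeri, G. Gidel, R. Tachet des Combes. A single gradient step finds adversarial examples on random two-layers neural networks. NeurIPS, 2021.

[6] A. Daniely, H. Schacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. NeurIPS, 2020.

[7] A.-K. Dombrowski et al. Explanations can be manipulated and geometry is to blame. NeurIPS, 2019.

[8] H. Everett. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. Oper. Res., 1963.

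[9] A. Ghorbani, A. Abid, J. Zou. Interpretation of neural networks is fragile. AAAI, 2019.

[10] B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. Commun. Math. Phys., 2020.

[11] A. Levine, S. Singla, S. Feizi. Certifiably robust interpretation in deep learning. arXiv:1905.12105.

[12] D. Lundstrom, T. Huang, M. Razaviyayn. A rigorous study of integrated gradients method and extensions to internal neuron attributions. ICML, 2022.

[13] A. Montanari, Y. Wu. Adversarial examples in random neural networks with general activations. Math. Stat. Learn., 2023.

[14] M. Sundararajan, A. Taly, Q. Yan. Axiomatic attribution for deep networks. ICML, 2017.

[15] F. Wang, A. W.-K. Kong. A practical upper bound for the worst-case attribution deviations. CVPR, 2023.

[16] F. Wang, A. W.-K. Kong. Certified $\ell_2$ attribution robustness via uniformly smoothed attributions. arXiv:2405.06361.

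[17] G. Yang. Tensor programs II: Neural tangent kernel for any architecture. arXiv:2006.14548.

## Appendix A. Proofs

W.h.p. $\|W_l\|\le C$ for all $l$. On this event, $z$ is a $C$-Lipschitz function of the input, and all $R_{l,n}$ and $q_l$ have norm at most $C$ at every input. We use these facts without comment.

### A.1 Proof of Lemma 1

This is a case of the known gradient independence principle [17]; we include the argument.

Given the earlier layers, the vectors $(z_j^l(t_ax))_a$ are i.i.d. Gaussian. By induction and the law of large numbers, their covariance tends to $K_l$ and their empirical law converges.

For the gradients we use downward induction. The vector $q_L$ is a row of $W_{L+1}$, independent of all hidden layers, which settles $l=L$.

For $l\le L$, let $\Pi$ project onto the span of the vectors $o^{l-1}(t_ax)$. Put $\hat W=W_l(I-\Pi)+W'\Pi$, where $W'$ is an independent copy of $W_l$. Then $\hat W$ has the law of $W_l$, and it is independent of $W_l\Pi$ and all other parameters. Hence it is independent of all $z(t_ax)$ and $q_l(t_ax)$. At each $t_a$,
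$$q_{l-1}-\hat W^\top D_lq_l=\Pi q_{l-1}-\Pi W'^\top D_lq_l .$$
Each term on the right is a bounded-rank projection of a conditionally centered Gaussian vector with covariance $\preceq(C/m)I$. For the first term, condition on the hidden layers; for the second, on the whole network. Both terms therefore tend to zero in norm.

The coordinates of $(\hat W^\top D_lq_l)_a$ are conditionally i.i.d. Gaussian. Their covariance is the entry variance of $W_l$ times the Gram matrix of the vectors $D_lq_l$. By the induction hypothesis, this Gram matrix tends to $\prod_{n=l}^L\omega_n(t_a,t_{a'})$. The conditional law of large numbers completes the step. For $l=1$ it gives both statements about $q_0$, since the weights $x_i^2$ are bounded and average to $1$. ∎

By Lemma 1 and Gaussian tails, for each $t$ and $0\le l\le L$, w.h.p. truncation gives
$$q_l(tx)=q_l^\flat+q_l^\sharp,\qquad\|q_l^\flat\|_\infty\le m^{-1/2}\log(1/\varepsilon),\qquad\|q_l^\sharp\|\le\varepsilon.\tag{1}$$

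### A.2 Proof of Lemma 2

We first decouple the weights from the activation patterns, following [10]. Let $E_l$ be independent diagonal matrices of uniform signs, with $E_0=I$. Put $\tilde W_l=E_lW_lE_{l-1}$ and $\tilde b^l=E_lb^l$.

Given the earlier layers and signs, $(\tilde W_l,\tilde b^l)$ has the law of $(W_l,b^l)$ and is independent of $E_l$. Moreover,
$$z^l=E_l(\tilde W_lE_{l-1}o^{l-1}+\tilde b^l),$$
and the bracket almost surely has no zero entry. So all $\tilde W_l$ and $D_l$ are mutually independent, and the diagonal entries of $D_l$ are independent fair bits. Replacing $W_l$ by $\tilde W_l$ turns $R_{l,n}$ into $E_lR_{l,n}E_n$, which does not affect the claims. We may therefore assume this independence.

Fix $v$ in (b), and define
$$p_{L+1}=v_{L+1},\qquad p_l=v_l+D_lW_{l+1}^\top p_{l+1},$$
so that $J^\top v=W_1^\top p_1$. Given $p_{l+1}$, the vector $p_l-v_l$ has i.i.d. centered sub-Gaussian entries of variance $\|p_{l+1}\|^2/m$. For $s\le1$, Bernstein's inequality gives
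$$\|p_l\|^2=\|v_l\|^2+\|p_{l+1}\|^2+O(s)\quad\text{for all }l,$$
except with probability $Ce^{-cms^2}$. Given $p_1$, we have $J^\top v\sim N(0,\|p_1\|^2I/d)$. So all three quantities in (b) equal $1+O(s)$, with the same failure bound.

In (a), condition on all factors except $W_{n+1}$. The inner product is then a centered Gaussian of variance $O(1/m)$, so it obeys the same tail bound.

As in [3], the unit vectors under consideration have a $\kappa$-net of size $\exp(O(\kappa m\log(1/\kappa)))$. All the quantities are $C$-Lipschitz in $v$ and $w$. A union bound with $s=C\sqrt{\kappa\log(1/\kappa)}$ proves the lemma. ∎

### A.3 Proof of Lemma 3

(a) By Lemma 1, $O(\varepsilon^{2/3}m)$ hidden neurons have $|z^l_j|\le\varepsilon^{2/3}$. The set $S$ contains at most $\|z_S\|^2\varepsilon^{-4/3}=O(\varepsilon^{2/3}m)$ others. On switched neurons $|z|\le|z'-z|$, and $\|z'-z\|\le C\varepsilon\sqrt d$.

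(b) Write $o'^n-o^n=D_n(z'^n-z^n)+\nu_n$. The vector $\nu_n$ is supported on switched neurons and has norm at most $C\varepsilon\sqrt d$. Telescoping gives
$$z'^l-z^l=J_l\delta+\sum_{n=1}^{l-1}R_{l,n}\nu_n,\qquad J_l'-J_l=\sum_{n=1}^{l-1}R_{l,n}(D_n'-D_n)J_n'.$$
Both claims follow from part (a) and Lemma 2(a).

(c) The bound on $\|v\|$ follows from (a) and (1). Telescoping gives $\nabla f_y'-\nabla f_y=\sum_lJ_l'^\top v_l$. Now apply (b).

(d) By (1), $\|\tilde\delta\odot q_0\|\lesssim\varepsilon$. In view of (c), it remains to bound $\tilde\delta\odot J^\top v$. The coordinates with $|\tilde\delta_i|\le\varepsilon^{2/3}$ contribute $O(\varepsilon^{2/3})$. The other coordinates form a sparse set, on which $|\tilde\delta_i|\le1$. By Lemma 2(a), $J^\top v$ has norm $\lesssim\varepsilon^{1/3}\|v\|\lesssim\varepsilon^{2/3}$ there. ∎

### A.4 Proof of Lemma 4

The inequality $V(e)\le\mu e+\Psi_d(\mu)$ gives the upper bound.

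For the lower bound, fix a small $\zeta$ and choose $\mu$ with $\theta A\mu^{-\theta-1}=(1-\zeta)e$. Take a vector $h$ that attains $\Psi_d(\mu)$ within $1/d$, and let $e'=\|h\|^2/m$. For every $\mu'$,
$$\Psi_d(\mu')\ge\Psi_d(\mu)-1/d-(\mu'-\mu)e'.$$
Apply this with $\mu'=(1\pm\zeta^2)\mu$. For small $e$, w.h.p. it gives $e'=(1+O(\zeta^2))(1-\zeta)e\le e$. Thus $h$ is feasible, and its value is at least
$$\Psi_d(\mu)-1/d+\mu e'\ge(1-O(\zeta))(A\mu^{-\theta}+\mu e).\qquad∎$$

### A.5 Proof of Theorem 2

We first show that neurons beyond the first layer rarely stay switched for long. Write $\operatorname{avg}$ for the average over the $m$ neurons of a layer.

**Lemma 5.** Fix $2\le l\le L$. Let $\tau_j$ be the measure of the times $t$ at which neuron $(l,j)$ switches between $tx$ and $t(x+\delta)$. W.h.p., for all $\delta\in\mathcal B_2$,
$$\operatorname{avg}\tau_j\lesssim\varepsilon,\qquad\operatorname{avg}\tau_j^2\lesssim\varepsilon^{18/17}.$$

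*Proof.* **Displacements.** Let $h_j(t)=z^l_j(t(x+\delta))-z^l_j(tx)$ and $M_j=\sup_t|h_j(t)|$. We claim that
$$\operatorname{avg}M_j^2\lesssim\varepsilon^2\quad\text{uniformly in }\delta.\tag{2}$$

Take a grid of $O(\varepsilon^{-2})$ times with spacing at most $\varepsilon^2$. By Cauchy–Schwarz, moving to the nearest grid point changes $h_j$ by at most $\varepsilon(\int\dot h_j^2)^{1/2}$. Since $\sum_j\int\dot h_j^2\le Cd$, it suffices to consider grid times.

Next take an $\varepsilon^2\sqrt d$-net of $\mathcal B_2$ of size at most $(3/\varepsilon)^d$. When $\delta$ is moved to the net, the squared changes, summed over all neurons and all grid times, total at most $C\varepsilon^{-2}\varepsilon^4d$. So it also suffices to consider net points.

Condition on the earlier layers. For a net point and a choice of grid times $t_1,\dots,t_m$, the variables $h_j(t_j)$ are independent centered Gaussians of variance at most $C\varepsilon^2$. There are $\exp(O(m\log(1/\varepsilon)))$ choices. A chi-square tail bound and a union bound give (2).

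**Time spent near zero.** Let $\ell_j(s)$ be the measure of $\{t:|z^l_j(tx)|\le s\}$. The odd and even parts of $Z_+=(Z+|Z|)/2$ are uncorrelated, so as kernels
$$K_{n+1}\succeq\tfrac12K_n+\tfrac12\,\mathbb E|Z^n(t)||Z^n(t')| .$$
The second Hermite coefficient of $|\cdot|$ is nonzero. Hence, for $l\ge2$,
$$K_l\succeq cK_1\qquad\text{and}\qquad K_l\succeq c\,\frac{K_1(t,t')^2}{\sqrt{K_1(t,t)K_1(t',t')}}.$$
The kernels $K_1$ and $K_1^2$ are the Gram kernels of the curves $(\sigma,t)$ and $(\sigma^2,\sqrt2\sigma t,t^2)$. By the Vandermonde formula, the covariance determinant of $Z^l$ at $n\le3$ times is at least $c\prod_{a<a'}(t_a-t_{a'})^2$. Bounding the Gaussian density gives
$$\mathbb P\big(|Z^l(t_a)|\le s\text{ for all }a\le n\big)\le Cs^n\Big/\prod_{a<a'}|t_a-t_{a'}| .$$
By Lemma 1 and bounded convergence, $\operatorname{avg}\ell_j(s)^n$ tends in probability to the integral of the left side over $[0,1]^n$. So, for each dyadic $s\in[\varepsilon,1]$, w.h.p.
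$$\operatorname{avg}\ell_j(s)^2\le C\iint\min\Big(s,\frac{s^2}{|t-t'|}\Big)dt\,dt'\lesssim s^2 .$$
For the third moment, the triples of times with all gaps at least $s^{1/4}$ contribute at most $Cs^{9/4}$. The remaining triples contribute at most $6s^{1/4}\operatorname{avg}\ell_j(s)^2$. Thus $\operatorname{avg}\ell_j(s)^3\lesssim s^{9/4}$.

**Combination.** A switch at time $t$ requires $|z^l_j(tx)|\le M_j$, so $\tau_j\le\ell_j(M_j)$. By (2), the neurons with $M_j>1$ form a fraction $\lesssim\varepsilon^2$. Group the others by the dyadic $s$ with $s/2<\max(M_j,\varepsilon)\le s$. Each group is a fraction $p_s\lesssim\varepsilon^2/s^2$ of the layer.

By Hölder's inequality, a group contributes $\lesssim p_s^{1/2}s\lesssim\varepsilon$ to $\operatorname{avg}\tau_j$. To $\operatorname{avg}\tau_j^2$ it contributes
$$\lesssim\min(p_s,\;p_s^{1/3}s^{3/2})\lesssim\min(\varepsilon^2s^{-2},\;\varepsilon^{2/3}s^{5/6})\le\varepsilon^{18/17}.$$
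There are $O(\log(1/\varepsilon))$ groups. ∎

We now prove the theorem. All estimates are uniform in $\delta\in\mathcal B_2$.

**Step 1: expansion along the path.** Call $t$ *good* if (1) and the conclusions of Lemmas 2 and 3 hold at $tx$. Each $t$ is good w.h.p., so by Fubini's theorem the measure of bad times tends to zero in probability. All integrands below are bounded in norm, so bad times can be ignored.

Let $J_l(t)$ be $J_l$ at $tx$, and let $v_l(t)$ be the vector of Lemma 3 for the perturbation $t\delta$. By Lemma 3(c,d),
$$\Big\|g(x+\delta)-g(x)-x\odot\sum_{l=1}^L\int_0^1J_l(t)^\top v_l(t)\,dt\Big\|\lesssim\varepsilon^{2/3}.\tag{3}$$
For any functions $\chi_j:[0,1]\to\{0,\pm1\}$ with $\tau_j=\int|\chi_j|$, equation (1) also gives
$$\int\|q_l\odot\chi\|\,dt\lesssim(\operatorname{avg}\tau_j)^{1/2}+\varepsilon,\qquad
\Big\|\int|q_l\odot\chi|\,dt\Big\|\lesssim(\operatorname{avg}\tau_j^2)^{1/2}+\varepsilon,\tag{4}$$
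where the absolute value is element-wise.

**Step 2: switches in layers $l\ge2$ are negligible.** Split $[0,1]$ into $N=\lceil\varepsilon^{-1/68}\rceil$ equal intervals $I_i$ with right endpoints $t_i$. Apply Lemma 3(b) at each $t_i$, with $1/N$ in place of $\varepsilon$. For good $t\in I_i$, the vector $v_l(t)$ is sparse, so
$$\|(J_l(t)-J_l(t_i))^\top v_l(t)\|\lesssim N^{-1/3}\|v_l(t)\| .$$
By (4) and Lemma 5,
$$\Big\|\int J_l^\top v_l\,dt\Big\|\lesssim N^{-1/3}\int\|v_l\|\,dt+\sum_i\Big\|\int_{I_i}v_l\,dt\Big\|
\lesssim N^{-1/3}\varepsilon^{1/2}+N\varepsilon^{9/17}\lesssim\varepsilon^{1/2+1/204}.$$

**Step 3: the first layer.** Here $J_1=W_1$ at all times. Put $b=b^1$, $u=W_1x$, $h=W_1\delta$ and $Q_j(t)=\sqrt m\,q_{1,j}(tx)$. The vector $\bar v=\int v_1\,dt$ satisfies $m\bar v_j^2=\Gamma_j(h_j)$, where
$$\Gamma_j(h)=\Big(\int Q_j\,\chi_{b_j,u_j,h}\,dt\Big)^2 .$$

For scalars $b,u$, let $\varphi(b,u)=\int_0^1\mathbf 1\{b+tu>0\}dt$ and $r=\sqrt{b^2+u^2}$. Almost everywhere,
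$$|\partial_u\varphi|=\frac{|b|}{u^2}\,\mathbf 1\{bu<0,\ |u|>|b|\}\le\frac{\sqrt2}r.\tag{5}$$
Treating $|h|\le r/2$ and $|h|>r/2$ separately, we obtain
$$\int|\chi_{b,u,h}|\,dt=|\varphi(b,u+h)-\varphi(b,u)|\le3|h|/r.\tag{6}$$

The set $S=\{j:r_j\le\varepsilon^{2/5}\}$ has $O(\varepsilon^{4/5}m)$ elements w.h.p., so it is sparse. By (4) and (6), every vector $h$ with $\|h\|\le C\varepsilon\sqrt d$ satisfies
$$\frac1m\sum_{j\notin S}\Gamma_j(h_j)\lesssim\varepsilon^{6/5}.\tag{7}$$
Combining (3), Step 2, (7) and Lemma 2(b) gives
$$\Big|\,\|g(x+\delta)-g(x)\|-\Big(\frac1m\sum_{j\in S}\Gamma_j(h_j)\Big)^{1/2}\Big|\lesssim\varepsilon^{1/2+1/204}.$$
Apply Proposition 1 to $S$ together with the output neurons, and use (7) again for the lower bound. With $e_\pm$ as in Theorem 1,
$$\sqrt{V(e_-)}-o(\sqrt\varepsilon)\le T^=\le T\le\sqrt{V(e_+)}+o(\sqrt\varepsilon).$$

**Step 4: the knapsack value.** We have $\Psi_d(\mu)=\operatorname{avg}\psi_\mu(b_j,u_j,Q_j)$. The function $\psi_\mu$ is continuous where $b\ne0$, lies in $[0,\|Q\|_{L_2}^2]$, and satisfies
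$$|\psi_\mu(b,u,Q)-\psi_\mu(b,u,Q')|\le\|Q-Q'\|_{L_2}(\|Q\|_{L_2}+\|Q'\|_{L_2}).$$
Replace each $Q_j$ by its step approximation on a fixed grid. By Lemma 1, the average squared $L_2$ error tends to the corresponding expected error for $Q^1$. This vanishes as the grid is refined, because $Q^1$ has continuous covariance. Applying Lemma 1 on the grid, including the times $0$ and $1$, gives
$$\Psi_d(\mu)\to\Psi(\mu)=\mathbb E\,\psi_\mu(b,u,Q^1),$$
where $b\sim N(0,\sigma^2)$, $u\sim N(0,1)$ and $Q^1$ are independent.

Let $M=\|Q\|_{L_4}$. By Hölder's inequality and (6),
$$\psi_1(b,u,Q)\le\sup_{0\le\tau\le1}\big(M^2\tau^{3/2}-r^2\tau^2/9\big)\le\min(M^2,\;9^3M^8r^{-6}).$$
Its integral over the plane is at most an absolute constant times $M^4$. Since $\mathbb E\|Q^1\|_{L_4}^4=12$, we get $A_{\rm IG}\le C_0/\sigma$.

Almost surely $\int_{t_0}^1Q^1\ne0$ for some $t_0\in(0,1)$. For small $b,u<0$, the choice $h=-u-b/t_0$ then makes $\psi_1$ positive. Hence $A_{\rm IG}>0$.

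Finally, $\psi_\mu(b,u,Q)=\psi_1(\sqrt\mu\,b,\sqrt\mu\,u,Q)$, and the density of $(b,u)$ has its maximum $1/(2\pi\sigma)$ at the origin. Dominated convergence gives $\Psi(\mu)\sim A_{\rm IG}/\mu$. Lemma 4 yields $V(e)\simeq2\sqrt{A_{\rm IG}\,e}$, and the theorem follows. ∎

### A.6 Proof of Corollary 1

The limits of $\|g(x)\|^2$ follow from Lemma 1.

By the proofs above, every deviation is within $o(T)$ of $J^\top v$ (for SM) or $x\odot J^\top v$ (for the other methods). Here $v$ is sparse, supported on hidden neurons, and of norm $O(T)$. For IG it is supported on the first layer, so $J^\top v$ does not depend on $t$.

The gradient $\nabla f_y(tx)$ is $J(t)^\top$ applied to the unit vector of output neuron $y$, which is orthogonal to $v$. Polarize Lemma 2(b) and, for IG, integrate over the good times. This shows that the component of every deviation along $g(x)$ is $o(T)$. The largest angle is therefore $\simeq T/\|g(x)\|$, and $1-\cos\theta\sim\theta^2/2$ gives the cosine distance. ∎

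### A.7 Proof of Proposition 2

Let $w_j$ be the rows of $W_1$, and let $a_j$ be the output weights of label $y$. With the softplus activation $\phi_\beta$, IG equals
$$x\odot\sum_ja_jw_j\,\frac{\phi_\beta(b_j+u_j)-\phi_\beta(b_j)}{u_j}.$$
Almost surely $u_j\ne0$ and $b_j+u_j\ne0$. Differentiating and letting $\beta\to\infty$ gives
$$H=\operatorname{diag}(G)+\operatorname{diag}(x)\sum_ja_jc_j\,w_jw_j^\top,\qquad G=\sum_ja_j\varphi(b_j,u_j)w_j,\quad c_j=\partial_u\varphi(b_j,u_j).$$
By (5), the region $\{|\partial_u\varphi|>s\}$ shrinks to the origin and has area $2\int_0^{1/s}(u-su^2)\,du=1/(3s^2)$. Thus $s^2\,\mathbb P(|c_j|>s)$ is at most $1/(6\pi\sigma)$, and it tends to this value as $s\to\infty$.

(a) Truncating at $|c_j|\le m$ gives $\operatorname{avg}c_j^2=O_{\mathbb P}(\log d)$. Given $W_1$ and $b$, each entry of the second term of $H$ is a centered Gaussian. These variances are uniformly $O_{\mathbb P}(d^{-2}\log^3d)$, so a union bound controls all the entries. Corollary 1 shows that $\|G\|$ has order one. Each $G_i$ is conditionally Gaussian with variance $O(1/m)$, so also $\|G\|_\infty\to0$.

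(b) Let $j_*$ maximize $|a_jc_j|$. Since $m\,\mathbb Ea_j^2=2$, dominated convergence gives
$$m\,\mathbb P(|a_jc_j|>s)\to1/(3\pi\sigma s^2).$$
Hence $|a_{j_*}c_{j_*}|$ has the stated limit law. For $\zeta>0$, the terms with $|a_jc_j|\le\zeta$ sum to a matrix of norm at most $B\zeta\|W_1\|^2$. Only $O_{\mathbb P}(1)$ terms remain. By Lemma 2(b), their vectors $w_j$ are asymptotically orthonormal, and so are their vectors $x\odot w_j$. Letting $\zeta\to0$ gives $\xi_{\max}=|a_{j_*}c_{j_*}|+o_{\mathbb P}(1)$.

(c) Let $w=x\odot w_{j_*}$. The same decomposition gives $\|H^\top w-a_{j_*}c_{j_*}w_{j_*}\|\to0$ in probability. By Lemma 2(b),
$$\sum|P_{ii'}|\ge\max_{\delta\in\{\pm1\}^d}\|H\delta\|^2\ge\frac{\|H^\top w\|_1^2}{\|w\|^2}=\Big(\frac2\pi+o_{\mathbb P}(1)\Big)d\,\xi_{\max}^2.\qquad∎$$
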